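\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pm}{\mathcal P}
\newcommand{\bZ}{\mathbf Z}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{\textbf{Reconciling Forward and Inverse Model Selection\\ at the Cost of One Bit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among misspecified regression models, the one that best predicts responses from covariates need not be the one that best recovers covariates from responses. Selecting or averaging the likelihoods does not remove this conflict.

We show that a single Bayesian forecast can nevertheless match the best model in each direction. Take $K$ models whose forward and inverse predictive distributions have densities with respect to common dominating measures, and any $\varepsilon>0$. At each stage we construct one likelihood and one covariate prior. The cumulative logarithmic loss of the likelihood exceeds that of the best forward model by at most $\log(2K)+\varepsilon$. The same bound holds for its Bayes posterior against the best inverse model. Both bounds are valid for all sample sizes and all data sequences outside a null set. The construction uses the stationary law of a Gibbs sampler whose scan probabilities are updated by Bayes' rule. For every $K\geq2$ the constant $\log(2K)$ is optimal, even on finite spaces. Since one direction alone costs $\log K$, the worst-case price of serving both is exactly one bit.

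We also obtain versions for Bayes factors and for leave-one-out cross-validation when the competing models are exchangeable. For compact covariate spaces and positive continuous likelihoods, we prove that the posterior mean can match any finite set of reconstruction methods in squared error while the likelihood matches the best forward model, each up to a constant. On finite covariate spaces, matching the best model for every subset of $d$ covariates costs one bit per covariate in the worst case, up to $O(\log d)$.
\\[2mm]
{\bf Keywords:} {\it Forward and inverse regression; Gibbs sampler; Incompatible conditional distributions; Misspecification; Model and variable selection; Regret.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian inverse regression model has two jobs. Its likelihood describes how responses depend on covariates. Combined with a prior, the same likelihood yields a posterior for an unobserved covariate. In palaeoclimate reconstruction, for instance, the likelihood says how species respond to climate, and the posterior reconstructs climate from fossil counts. If one of the competing models is true, it is best at both jobs. If all are misspecified, the two jobs may have different winners.

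Chatterjee and Bhattacharya (2020a) set out to respect both perspectives in one selection procedure. Their null hypothesis for a model asks that it be chosen by the allocation variable of a mixture of the likelihoods, and also that it pass the inverse check of Bhattacharya (2013). They prove that the procedure eventually selects the model with the smallest \emph{forward} Kullback--Leibler (KL) divergence rate. As they point out in their Section 3.1, the inverse perspective therefore has no influence in the limit. Ranking by an inverse score, such as the inverse pseudo-Bayes factor of Chatterjee and Bhattacharya (2020b), gives a second ranking without reconciling it with the first. This leaves a basic question. Without knowing the truth, can we find one likelihood and one prior that do as well as the best forward model and, after Bayes inversion, as well as the best inverse model?

In classification the same tension is usually treated as a trade-off, and a compromise criterion is optimized over a fixed family (Lasserre, Bishop and Minka, 2006; McCallum et al., 2006). The true distribution involves no compromise, but it may be far too complex to estimate.

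In this article we show that no estimate of the truth is needed, and that the trade-off amounts to a constant, which we determine. Assign positive weights $w_k$, with sum less than one, to the forward and inverse parts of the competing models. Assume only that these parts have densities. Theorem \ref{thm:main} constructs a sequence of joint forecasts whose cumulative logarithmic loss, in the relevant direction, exceeds that of each part $k$ by at most $\log(1/w_k)$. This holds for every data sequence outside a null set, so dependence and misspecification are unrestricted, and the dimension of the data plays no role. Theorem \ref{thm:lower} shows that for two or more models no system of weights with sum greater than one can be guaranteed.

The idea is simple to state. Alternate draws from a forward density $f(y|x)$ and an inverse density $g(x|y)$, and suppose that this Gibbs sampler has stationary marginals $a(x)$ and $b(y)$. The joint densities $af$ and $bg$ differ in general, but both have marginals $a$ and $b$. Their ratio is therefore both the ratio of their forward conditionals and the ratio of their inverse conditionals. So whichever of them fits the data better does so in both directions. The winner is at least as good as $f$ in the forward direction and at least as good as $g$ in the inverse direction.

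Reconstructions are often judged by squared error, against methods that have no likelihood at all, such as that of ter Braak and Juggins (1993). Theorem \ref{thm:general} covers such criteria when the covariate space is compact and the likelihoods are positive and continuous. It gives a likelihood that matches the best forward model and whose posterior mean matches the best reconstruction method, separately for each covariate. An early result in this spirit is that of Hoadley (1970), who showed that the inverse least squares estimator in linear calibration is a Bayes estimator for a suitable prior.

Two lines of earlier work supply ingredients. The first concerns Gibbs samplers with incompatible conditionals (Liu, 1996; Heckerman et al., 2000), where the equality of marginals used above is well known. Mur\'e (2019) proposes the stationary law of the equiprobable random scan as a compromise between such conditionals. Rendsburg et al.\ (2022) use the stationary marginal as a diagnostic for approximate posteriors. To our knowledge this literature contains no guarantee that the compromise predicts as well as each conditional.

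The second is defensive forecasting, which goes back to Levin (1976). There a forecast is chosen by a fixed point argument so that a weighted sum of likelihood ratios cannot grow. Chernov and Vovk (2009) and Chernov et al.\ (2010) use this to compete with experts who are judged by different losses. We use their potential function, and when both covariates and responses take finitely many values the existence assertions of Theorems \ref{thm:main} and \ref{thm:general} can be derived by their method. That method needs compactness and continuity. In our setting the response space is not compact, and conditioning is not weakly continuous. Our use of a stationary distribution also recalls Blum and Mansour (2007). Work on omniprediction (Gopalan et al., 2022; Balakrishnan et al., 2025; Liu, Luo and Ratliff, 2026) handles many losses or subpopulations at once, but keeps the direction of prediction fixed.

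The article is organized as follows. Section \ref{sec:setup} gives the setup and shows that selection and averaging fail. Section \ref{sec:gibbs} develops the Gibbs mixture and its Bayes factor version. Section \ref{sec:optimal} proves that the bound is optimal. Section \ref{sec:consequences} treats asymptotics, cross-validation and multiple testing. Section \ref{sec:general} treats general discrepancy measures and variable selection, and Section \ref{sec:summary} concludes.

\section{Forward and inverse forecasts}
\label{sec:setup}

\subsection{Tasks and experts}

We observe $z_t=(x_t,y_t)$, $t=1,2,\ldots$, where $x_t\in\X$ consists of $d$ covariates and $y_t\in\Y$ is the response. The response may be a vector of replicates. Write $\bZ_n=(z_1,\ldots,z_n)$. Until Section \ref{sec:general}, each of the $d+1$ components of $z$ ranges over an arbitrary $\sigma$-finite measure space, and densities refer to the product measure. Countable spaces carry counting measure. Logarithms are natural, and $0\cdot\infty=0$.

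A \emph{task} is a nonempty set $S$ of components, to be predicted from the remaining ones. The \emph{forward task} predicts $y$ from $x$, and the \emph{inverse task} predicts $x$ from $y$. Other tasks recover some covariates when the others are known. For a function $h\geq0$ and a density $q$, put
\[
I_Sh(z)=\int h(z)\,dz_S,\qquad q^S=\frac{q}{I_Sq}.
\]
Thus $I_Sq$ is the marginal density of the conditioning components, and $q^S$ is the conditional density of $z_S$.

An \emph{expert} $k$ has a task $S_k$. At time $t$ it supplies a finite function $g_{kt}(z)\geq0$ with $I_{S_k}g_{kt}\equiv1$. This function may depend on $\bZ_{t-1}$, and it is jointly measurable in $z$ and $\bZ_{t-1}$. We allow countably many experts and write
\[
M_{kn}=\prod_{t=1}^ng_{kt}(z_t).
\]

\subsubsection{Examples of experts}

\begin{itemize}
\item[(i)] The posterior predictive density of $y_t$ given $x_t$ and the past, under a parametric or nonparametric Bayesian model, is a forward expert. Here $M_{kn}$ is the marginal likelihood.
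\item[(ii)] The posterior density of $x_t$ given $y_t$ and the past is an inverse expert. The covariate prior may depend on $y_t$, as it does in Chatterjee and Bhattacharya (2020a). The two experts of one model then need not be conditionals of any joint density.
\item[(iii)] For any task, take a family of experts $g_{kt}(z;\theta)$ and a prior $\pi_k$ on $\theta$. Provided the integrals are finite, the usual predictive densities form an expert with
\begin{equation}
M_{kn}=\int\prod_{t=1}^ng_{kt}(z_t;\theta)\,\pi_k(d\theta).
\label{eq:mixexpert}
\end{equation}
\end{itemize}

\subsection{Coherent forecasts and regret}

\begin{definition}
A coherent forecaster chooses, as a function of $\bZ_{t-1}$, a probability density $q_t$ for $z_t$ with positive marginals. Its regret against expert $k$ is
\[
R_{kn}=\sum_{t=1}^n\log\frac{g_{kt}(z_t)}{q_t^{S_k}(z_t)},
\]
with $R_{kn}=-\infty$ if $M_{kn}=0$.
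\end{definition}

Choosing $q_t$ amounts to choosing a covariate prior and a likelihood before seeing $z_t$. The forward forecast is then the likelihood, and the inverse forecast is the Bayes posterior.

\subsection{Failure of model selection and model averaging}

\begin{theorem}
\label{thm:failure}
There are two models on a finite space and an $iid$ data source with the following property. Let a coherent forecaster use at each time a convex combination of the two likelihoods, with any covariate prior, both depending arbitrarily on the past. Then its expected forward regret against the first model and its expected inverse regret against the second add up to at least $n\log2$.
\end{theorem}

\begin{proof}
Let $\X=\{0,1\}$ and $\Y=\{0,1,2\}$. Let $x_t$ be a fair coin and $y_t=x_t$. Both models have the uniform covariate prior. Under the first, $y$ is uniform on $\{0,1\}$ whatever $x$ is. Under the second, $y=x$ with probability $1/4$ and $y=2$ otherwise. On these data the first model has forward loss $\log2$ per observation, and the second has inverse loss zero.

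Suppose the forecaster gives weight $\omega$ to the first likelihood and uses the prior $a$. Its forward regret grows by $\log\{2/(1+\omega)\}$. Its inverse loss at $x$ is $\log\{1+\rho\,a(1-x)/a(x)\}$, where $\rho=2\omega/(1+\omega)$. Since $(1+\rho r)(1+\rho/r)\geq(1+\rho)^2$ for $r>0$, the expected inverse loss is at least $\log(1+\rho)$. The two increments add up to at least
\[
\log\frac{2(1+3\omega)}{(1+\omega)^2}\geq\log2 .\qedhere
\]
\end{proof}

Theorem \ref{thm:failure} applies to every selection rule, to Bayesian model averaging and to stacking.

\section{A Gibbs mixture framework for the two directions}
\label{sec:gibbs}

\subsection{Construction}

Number the experts $k=1,2,\ldots$ and give them weights $w_k>0$ with $\sum_{k\geq1}w_k<1$. Fix a finite, strictly positive probability density $q_0$. We regard it as an additional expert $k=0$, whose task is the whole observation and whose weight is $w_0=1-\sum_{k\geq1}w_k$.

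At time $t$ we hold a probability vector $(\lambda_{kt})_{k\geq0}$ with $\lambda_{0t}>0$, starting from $\lambda_{k1}=w_k$. Define an operator on nonnegative functions, and our forecast, by
\begin{equation}
A_th=\sum_{k\geq1}\lambda_{kt}\,g_{kt}\,I_{S_k}h,
\qquad
q_t=\lambda_{0t}\sum_{r=0}^\infty A_t^rq_0 .
\label{eq:forecast}
\end{equation}
After observing $z_t$, set
\begin{equation}
\lambda_{k,t+1}=\frac{\lambda_{kt}\,g_{kt}(z_t)\,I_{S_k}q_t(z_t)}{q_t(z_t)},\qquad k\geq0 .
\label{eq:update}
\end{equation}
We call $(q_t)$ the \emph{Gibbs mixture}. We call a data sequence \emph{regular} if $q_t(z_t)<\infty$ at every step.

\subsection{The regret bound}

\begin{theorem}
\label{thm:main}
Along every regular sequence the Gibbs mixture is a coherent forecaster, and for all $n$,
\begin{equation}
\sum_{k\geq0}w_k\exp(R_{kn})=1 .
\label{eq:conservation}
\end{equation}
Consequently $R_{kn}\leq\log(1/w_k)$ for all $k$ and $n$. The sequences of length $n$ that are not regular form a null set.

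In particular, for $K$ models and any $\varepsilon>0$, the weights $w_k=e^{-\varepsilon}/(2K)$ give forward and inverse regrets of at most $\log(2K)+\varepsilon$ against every model.
\end{theorem}

\begin{proof}
Suppose that $(\lambda_{kt})$ is a probability vector with $\lambda_{0t}>0$. Since $I_{S_k}g_{kt}=1$, Tonelli's theorem gives $\int g_{kt}I_{S_k}h=\int h$. Hence $\int A_th=(1-\lambda_{0t})\int h$, and
\[
\int q_t=\lambda_{0t}\sum_{r\geq0}(1-\lambda_{0t})^r=1 .
\]
Also $q_t\geq\lambda_{0t}q_0>0$. By monotone convergence, $q_t=\lambda_{0t}q_0+A_tq_t$ at every point. As $I_{S_0}q_t=1$, this reads
\begin{equation}
q_t=\sum_{k\geq0}\lambda_{kt}\,g_{kt}\,I_{S_k}q_t .
\label{eq:stationary}
\end{equation}
If $q_t(z_t)<\infty$, we may divide (\ref{eq:stationary}) at $z_t$ by $q_t(z_t)$. This shows that $(\lambda_{k,t+1})$ is a probability vector with $\lambda_{0,t+1}>0$, so the construction continues.

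Suppose $M_{kn}>0$. By induction, $\lambda_{kt}g_{kt}(z_t)>0$ for $t\leq n$, and (\ref{eq:stationary}) shows that $I_{S_k}q_t(z_t)$ is finite. Thus (\ref{eq:update}) multiplies $\lambda_{kt}$ by $g_{kt}(z_t)/q_t^{S_k}(z_t)$, and
\begin{equation}
\lambda_{k,n+1}=w_k\exp(R_{kn}).
\label{eq:weights}
\end{equation}
If $M_{kn}=0$, both sides of (\ref{eq:weights}) vanish. Summing over $k$ proves (\ref{eq:conservation}).

Finally, for every regular past the integrable function $q_t$ is finite almost everywhere. The assertion about null sets follows by Tonelli's theorem.
\end{proof}

\begin{remark}
On countable spaces every sequence is regular. The same holds if there are only forward and inverse experts, their densities at each time are bounded by some $C$, and $q_0$ is a product of densities on $\X$ and $\Y$ bounded by $C$. Indeed, induction shows that both marginals of each partial sum in (\ref{eq:forecast}) are at most $C$, so that $q_t\leq C^2$. In these cases the theorem covers every fixed design.
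\end{remark}

\subsection{Further discussion of the construction}

Consider the Gibbs sampler that picks expert $k$ with probability $\lambda_{kt}$ and redraws $z_{S_k}$ from $g_{kt}$. Picking $k=0$ restarts it. By (\ref{eq:stationary}), $q_t$ is its stationary density, and (\ref{eq:forecast}) shows how to simulate $q_t$ exactly with a geometric number of steps.

Let $\zeta$ be the expert used in the \emph{last} step. Then (\ref{eq:update}) is the posterior distribution of $\zeta$ given that the sampler has produced $z_t$. So $\zeta$ replaces the allocation variable of an ordinary mixture of models. For two experts with the same task, (\ref{eq:weights}) gives the usual posterior odds,
\begin{equation}
\frac{\lambda_{k,n+1}}{\lambda_{j,n+1}}=\frac{w_kM_{kn}}{w_jM_{jn}},
\label{eq:odds}
\end{equation}
whenever $M_{jn}>0$. The new feature is that experts with different tasks are weighed on the same scale.

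\subsection{A prior with bounded forward and inverse Bayes factors}

The Gibbs mixture depends on the order of the data. If models are compared by Bayes factors, the same idea yields an ordinary exchangeable Bayesian model.

\begin{theorem}
\label{thm:prior}
Let each expert $k\geq1$ have the form (\ref{eq:mixexpert}), with $g_{kt}(z;\theta)=g_k(z;\theta)$ not depending on $t$ or on the past. There is a prior on probability densities $Q$ whose marginal likelihood $m_n(\bZ_n)=E\prod_{t=1}^nQ(z_t)$ satisfies
\begin{equation}
m_n(\bZ_n)\geq w_k\,M_{kn}\int m_n(\bZ_n)\prod_{t=1}^ndz_{t,S_k}
\label{eq:bf}
\end{equation}
for all $k$, $n$ and $\bZ_n$. Thus, wherever the integral is finite, the Bayes factor of expert $k$ against this model, for the task $S_k$, is at most $1/w_k$.
\end{theorem}

\begin{proof}
Write $G_{k,\theta}h=g_k(\cdot\,;\theta)\,I_{S_k}h$. Draw $k_1,k_2,\ldots$ independently from $(w_k)_{k\geq0}$, and let $r+1$ be the first index at which $0$ appears. Draw $\theta_j\sim\pi_{k_j}$ independently, and put
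\[
Q=G_{k_1,\theta_1}\cdots G_{k_r,\theta_r}q_0 .
\]
This is a probability density. Given $k_1=k\geq1$, we have $Q=g_k(\cdot\,;\theta_1)I_{S_k}Q'$, where $Q'$ is independent of $\theta_1$ and has the unconditional law of $Q$. Restricting the expectation to this event gives
\[
m_n(\bZ_n)\geq w_k\,M_{kn}\,E\prod_{t=1}^nI_{S_k}Q(z_t).
\]
By Tonelli's theorem, the last expectation is the integral in (\ref{eq:bf}).
\end{proof}

\section{Optimality of the regret bound}
\label{sec:optimal}

It is easy to defeat a coherent forecaster with a forward and an inverse expert that contradict each other. One might hope to do better than Theorem \ref{thm:main} when each model is itself coherent. For $K=1$ there is then no cost at all. For $K\geq2$ there is no improvement.

\begin{theorem}
\label{thm:lower}
Let $K\geq2$, and let $u_1,\ldots,u_K,v_1,\ldots,v_K$ be positive numbers with sum greater than one. There are joint distributions $P_1,\ldots,P_K$ on a finite space, with positive marginals, such that no joint distribution $q$ with positive marginals satisfies
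\begin{equation}
q(y|x)\geq u_kP_k(y|x)\quad\text{and}\quad q(x|y)\geq v_kP_k(x|y)\qquad\text{for all }k,x,y .
\label{eq:dominate}
\end{equation}
In particular, no bound smaller than $\log(2K)$ can be guaranteed for both regrets, even at $n=1$.
\end{theorem}

\begin{proof}
Let $\X=\Y=\{0,\ldots,L-1\}$, with $L>4K+1$ to be chosen. Arguments are read modulo $L$, so that $-1$ means $L-1$. For $0<\eta<1$ define
\[
P_k(x,x+4k)=c\,\eta^{2x},\qquad P_k(x,x+4k+1)=c\,\eta^{2x+1},\qquad 0\leq x\leq L-1,
\]
where $c$ is the normalizing constant, and let $P_k=0$ elsewhere. Each of the following conditional probabilities under $P_k$ is at least $1/(1+\eta)$:
\begin{itemize}
\item that of $y=x+4k$, given any $x$;
\item that of $x$, given $y=x+4k+1$, provided $x\neq-1$;
\item that of $x=0$, given $y=4k$.
\end{itemize}
Divide all $u_k$ and $v_k$ by $1+\eta$, and keep the same names. Put $U=\sum_ku_k$ and $V=\sum_kv_k$. We choose $\eta$ so small that $U+V>1$ still holds.

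Suppose $q$ satisfies (\ref{eq:dominate}), and let $a$ and $b$ be its marginals. Then
\begin{align}
q(x,x+4k)&\geq u_k\,a(x)&&\text{for all }x,\label{eq:F}\\
q(x,x+4k+1)&\geq v_k\,b(x+4k+1)&&\text{for }x\neq-1,\label{eq:I}\\
q(0,4k)&\geq v_k\,b(4k).\label{eq:I0}
\end{align}
The $2K$ offsets $4k$ and $4k+1$ are distinct modulo $L$. Summing (\ref{eq:F}) and (\ref{eq:I}) along a row, and then along a column, gives
\begin{align}
(1-U)\,a(x)&\geq\sum_kv_k\,b(x+4k+1)&&\text{for }x\neq-1,\label{eq:row}\\
(1-V)\,b(y)&\geq\sum_ku_k\,a(y-4k)&&\text{for }y\notin\{4,8,\ldots,4K\}.\label{eq:col}
\end{align}
These are already impossible unless $U<1$ and $V<1$, which we now assume.

Let $\tilde a(x)=a(x)$ for $x\neq-1$, and $\tilde a(-1)=a(0)$. Define
\begin{align*}
\alpha(x)&=\log\tilde a(x)-\sum_k\frac{v_k}{V}\log b(x+4k+1),\\
\beta(y)&=\log b(y)-\sum_k\frac{u_k}{U}\log\tilde a(y-4k).
\end{align*}
Sums over the cycle are invariant under shifts, so
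\begin{equation}
\sum_x\alpha(x)+\sum_y\beta(y)=0 .
\label{eq:zero}
\end{equation}
By (\ref{eq:row}) and concavity of the logarithm, $\alpha(x)\geq\log\{V/(1-U)\}$ for $x\neq-1$. Likewise (\ref{eq:col}) gives $\beta(y)\geq\log\{U/(1-V)\}$, unless $y$ is one of the $2K$ points $4k$ and $4k-1$.

It remains to bound the exceptional terms. Let $\kappa$ be the cube of the smallest of the numbers $u_k,v_k$. By (\ref{eq:I0}), $\tilde a(-1)\geq\kappa\,b(4k)$ for all $k$, so $\alpha(-1)\geq\log\kappa$. We claim also that
\[
b(y)\geq\kappa\,\tilde a(y-4k)\qquad\text{for all }y\text{ and }k .
\]
If $y-4k\neq-1$, this follows from (\ref{eq:F}). If $y=4k-1$, choose $j\neq k$ and put $x=4(k-j)-1$, so that $x\neq-1$. Applying (\ref{eq:F}), (\ref{eq:I}) and (\ref{eq:F}) in turn gives
\[
b(4k-1)\geq u_j\,a(x)\geq u_jv_j\,b(4k)\geq u_jv_ju_k\,a(0)\geq\kappa\,\tilde a(-1).
\]
This proves the claim, and hence $\beta(y)\geq\log\kappa$ for every $y$.

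Substituting these bounds into (\ref{eq:zero}) yields
\[
0\geq(L-1)\log\frac{V}{1-U}+(L-2K)\log\frac{U}{1-V}+(2K+1)\log\kappa .
\]
The first two logarithms are positive because $U+V>1$, and $\kappa$ does not depend on $L$. For large $L$ this is a contradiction.
\end{proof}

For a single direction, the best bound that can be guaranteed against $K$ models is $\log K$. The uniform Bayesian mixture attains it, and models with disjoint supports show that it is needed. Theorems \ref{thm:main} and \ref{thm:lower} therefore show that the worst-case price of serving both directions coherently is $\log2$.

\section{Asymptotics, cross-validation and multiple testing}
\label{sec:consequences}

\subsection{Asymptotic optimality in both directions}

\begin{theorem}
\label{thm:asymp}
Let the experts have the form (\ref{eq:mixexpert}). Fix a regular infinite sequence, a task $S$ and any real numbers $c_n$. For experts with $S_k=S$, put
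\[
h_k(\theta)=\limsup_{n\to\infty}\frac1n\Big\{c_n-\sum_{t=1}^n\log g_{kt}(z_t;\theta)\Big\}.
\]
Then the Gibbs mixture satisfies
\[
\limsup_{n\to\infty}\frac1n\Big\{c_n-\sum_{t=1}^n\log q_t^S(z_t)\Big\}\leq\inf_{k:\,S_k=S}\ \essinf_{\theta\sim\pi_k}h_k(\theta).
\]
\end{theorem}

\begin{proof}
Fix $k$ and a real number $h>\essinf h_k$. On a set of positive prior probability, $e^{nh-c_n}\prod_{t\leq n}g_{kt}(z_t;\theta)\to\infty$. By Fatou's lemma, $e^{nh-c_n}M_{kn}\to\infty$. Theorem \ref{thm:main} gives $\prod_{t\leq n}q^S_t(z_t)\geq w_kM_{kn}$, so the upper limit is at most $h$.
\end{proof}

For the forward task, let $c_n$ be the true log likelihood, and assume the asymptotic equipartition property of Shalizi (2009). By Fubini's theorem the bound is then almost surely the smallest KL divergence rate among the models. This is the rate of the model selected by Chatterjee and Bhattacharya (2020a). The same forecaster also does as well as the best inverse rate, which may belong to another model or another parameter value.

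\subsection{Leave-one-out cross-validation and risk}

We next turn the sequence of forecasts into one fitted density. Let $D$ be a data set of size $n-1$. Order it uniformly at random, and keep the first $\tau$ points, where $\tau$ is uniform on $\{0,\ldots,n-1\}$. Let $q^*$ be the forecast (\ref{eq:forecast}) after these points, and define the density
\[
\bar q_D\ \propto\ \exp\{E\log q^*\}.
\]
It is a symmetric function of $D$. Averaging successive forecasts is the device of Barron (1987) and Yang (2000), and its link with cross-validation appears in Fong and Holmes (2020). We use a geometric mean because it controls all the conditionals $q^S$ at once.

\begin{theorem}
\label{thm:loo}
Suppose that every ordering of $\bZ_n$ is regular, and that $M_{kn}$ does not depend on the ordering. Write $S=S_k$, and let $\bZ_{n,-i}$ be the data without $z_i$. Then
\begin{equation}
\prod_{i=1}^n\bar q^{\,S}_{\bZ_{n,-i}}(z_i)\geq w_kM_{kn}.
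\label{eq:loo}
\end{equation}
Moreover, let the data be $iid$ with an arbitrary density $p$, and let $g_{kt}=g_k$ be fixed. With $\mathrm{KL}_S(g)=\int p\log(p^S/g)$,
\begin{equation}
E\,\mathrm{KL}_S\big(\bar q^{\,S}_{\bZ_n}\big)\leq\mathrm{KL}_S(g_k)+\frac{\log(1/w_k)}{n+1}.
\label{eq:risk}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $M_{kn}>0$. H\"older's inequality gives $I_S\exp\{E\log q^*\}\leq\exp\{E\log I_Sq^*\}$. Hence
\begin{equation}
\log\bar q^{\,S}_D\geq E\log(q^*)^S
\label{eq:holder}
\end{equation}
wherever the densities and marginals involved are finite. By the proof of Theorem \ref{thm:main}, this is so at $z_i$ when $D=\bZ_{n,-i}$.

Now order all $n$ points uniformly at random. The position of $z_i$ is uniform. Given this position, its predecessors are a uniformly random ordered subset of $\bZ_{n,-i}$. So the forecast made just before $z_i$ has the law of $q^*$ for $D=\bZ_{n,-i}$. For every ordering, Theorem \ref{thm:main} bounds the sum of the $n$ log conditional densities below by $\log(w_kM_{kn})$. Averaging over orderings and using (\ref{eq:holder}) proves (\ref{eq:loo}).

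For (\ref{eq:risk}), assume $\mathrm{KL}_S(g_k)<\infty$. Applying (\ref{eq:loo}) to $n+1$ observations gives, almost surely,
\[
\sum_{i=1}^{n+1}\log\frac{p^S(z_i)}{\bar q^{\,S}_{\bZ_{n+1,-i}}(z_i)}\leq\sum_{i=1}^{n+1}\log\frac{p^S(z_i)}{g_k(z_i)}+\log\frac1{w_k}.
\]
Each term has an integrable negative part. Take expectations and use exchangeability.
\end{proof}

Thus one fitted joint density has expected excess risk at most $\{\log(2K)+\varepsilon\}/(n+1)$ in each direction, relative to the best of $K$ fixed models for that direction. No boundedness or smoothness is required.

\subsection{A multiple testing procedure with error control}

Let $H_{0k}$ be the hypothesis that, for every $t$, $g_{kt}$ is the true conditional density of $z_{t,S_k}$ given the other components of $z_t$ and the past. Forward and inverse hypotheses can be tested together by thresholding the weights.

\begin{theorem}
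\label{thm:testing}
Assume that the data are almost surely regular, and let $\alpha\in(0,1)$. Reject $H_{0k}$ as soon as $\lambda_{kt}\leq\alpha w_k^2$. The probability of ever rejecting a true hypothesis is at most $\alpha$. Hence the false discovery rate is at most $\alpha$ at every stopping time. Moreover, $H_{0k}$ is rejected whenever $M_{kn}/M_{jn}\to0$ for some expert $j$ with the same task.
\end{theorem}

\begin{proof}
Under $H_{0k}$, the process $\exp(-R_{kn})=w_k/\lambda_{k,n+1}$ is a nonnegative supermartingale starting at one. By Ville's inequality it reaches $1/(\alpha w_k)$ with probability at most $\alpha w_k$. Summing over $k$ proves the first assertion. The last follows from (\ref{eq:odds}), since $\lambda_{j,n+1}\leq1$.
\end{proof}

\section{General discrepancy measures and variable selection}
\label{sec:general}

Squared error, and scores that ignore some of the covariates, do not lead to a linear equation such as (\ref{eq:stationary}). We now show that the bound of Theorem \ref{thm:main} still holds for them.

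\subsection{Assumptions and examples}

Let $\X$ be a compact metric space, and let $\Y$ be any space with a $\sigma$-finite measure $\mu$. Let $\Pm^\circ$ be the set of probability measures on $\X$ with full support, with the weak topology. The experts may again depend arbitrarily on the past.

\begin{itemize}
\item[(A1)] There is a finite, nonempty set $F$ of forward experts. Their $\mu$-densities $f_{kt}(y|x)$ are strictly positive and continuous in $x$.
\item[(A2)] There is a finite set $J$ of inverse experts. Expert $k\in J$ has a jointly continuous criterion $\ell_k:\Pm^\circ\times\X\to\mathbb R$, by which our posterior is judged. Its own loss $l_{kt}(x,y)$ is real, continuous in $x$ and measurable in $y$. For all $\nu\in\Pm^\circ$ and $y\in\Y$,
\begin{equation}
\int\exp\{\ell_k(\nu,x)-l_{kt}(x,y)\}\,\nu(dx)\leq1 .
\label{eq:mixable}
\end{equation}
\end{itemize}

Condition (\ref{eq:mixable}) is the supermartingale property of mixable losses used by Chernov and Vovk (2009). We need two instances.

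\begin{itemize}
\item[(i)] \emph{Quadratic discrepancies.} Let $\phi$ map $\X$ continuously into a separable Hilbert space, with image of diameter at most one. Let $\hat\phi_t(y)$ be any measurable predictor of $\phi(x)$. Write $\nu\phi=\int\phi\,d\nu$, and put
\[
\ell(\nu,x)=2\|\phi(x)-\nu\phi\|^2,\qquad l_t(x,y)=2\|\phi(x)-\hat\phi_t(y)\|^2 .
\]
With $\Delta=\hat\phi_t(y)-\nu\phi$, we have $\ell-l_t=4\langle\phi(x)-\nu\phi,\Delta\rangle-2\|\Delta\|^2$. The first term has $\nu$-mean zero and range at most $4\|\Delta\|$, so Hoeffding's lemma gives (\ref{eq:mixable}). For $\X\subset[0,1]^d$, taking $\phi(x)=x_j$ gives the squared error of the posterior mean of the $j$th covariate. Taking $\phi(x)=\mathbf 1\{x_j\leq\cdot\}\in L^2[0,1]$ gives its continuous ranked probability score.

\item[(ii)] \emph{Logarithmic scores for subsets.} Let $\X\subset\mathbb R^d$ be finite, and let $S$ be a set of covariates. Put $\ell(\nu,x)=-\log\nu_S(x_S)$, where $\nu_S$ is the marginal of $\nu$. Put $l_t(x,y)=-\log g_t(x_S|y)$, for any positive conditional mass function $g_t$. Then (\ref{eq:mixable}) is immediate.
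\end{itemize}

\subsection{The regret bound for general discrepancy measures}

\begin{theorem}
\label{thm:general}
Assume (A1) and (A2), and let $w_k>0$ satisfy $\sum_{k\in F\cup J}w_k<1$. At each time $t$ one can choose, as functions of the past, a prior $a_t$ on $\X$, a likelihood $\hat f_t(y|x)$ and a $\mu$-null set $N_t$ with the following property. Let $\nu_t(\cdot|y)$ be the Bayes posterior from $a_t$ and $\hat f_t$. For every $n$ and every data sequence with $y_t\notin N_t$ for $t\leq n$,
\begin{align}
\sum_{t=1}^n\log\frac{f_{kt}(y_t|x_t)}{\hat f_t(y_t|x_t)}&\leq\log\frac1{w_k},\qquad k\in F,\label{eq:genF}\\
\sum_{t=1}^n\big\{\ell_k(\nu_t(\cdot|y_t),x_t)-l_{kt}(x_t,y_t)\big\}&\leq\log\frac1{w_k},\qquad k\in J.\label{eq:genI}
\end{align}
If $\Y$ is countable, the sets $N_t$ are empty.
\end{theorem}

\begin{proof}
We first treat one round and drop the subscript $t$. Let $0<\epsilon<1$, and let $p_k>0$ have sum $1-\epsilon$ over $F\cup J$. We claim that there are $a$, $\hat f$ and a null set $N$ such that, for all $x\in\X$ and $y\notin N$,
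\begin{equation}
\sum_{k\in F}p_k\frac{f_k(y|x)}{\hat f(y|x)}+\sum_{k\in J}p_k\exp\{\ell_k(\nu(\cdot|y),x)-l_k(x,y)\}\leq e^\epsilon .
\label{eq:oneround}
\end{equation}

\emph{Step 1: reduction to countably many responses.} Put $p=\sum_{k\in F}p_k$ and $f=p^{-1}\sum_{k\in F}p_kf_k$. Fix $x_*\in\X$, and let $r_y(x)=f(y|x)/f(y|x_*)$. The map
\[
y\mapsto\big(\log r_y,\ (l_k(\cdot,y))_{k\in J}\big)
\]
takes values in a finite power of the separable space $C(\X)$. It is Borel measurable because all its evaluations are measurable. So we can partition $\Y$ into countably many measurable cells, on each of which every component varies by at most $\epsilon$ in supremum norm.

Let $N$ be the union of the null cells. For each remaining cell $C$, pick $y_C\in C$ and define
\[
f_C(x)=\int_Cf(y|x)\,\mu(dy),\qquad \gamma(y)=\frac{f(y|x_*)}{f_C(x_*)}\quad\text{for }y\in C .
\]
Each $f_C$ is positive, and it is continuous by Scheff\'e's theorem. Also $\sum_Cf_C=1$ and $\int_C\gamma\,d\mu=1$. For $y,y'\in C$ we have $f(y'|x)\geq e^{-\epsilon}r_y(x)f(y'|x_*)$. Integrating over $y'\in C$ gives
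\begin{equation}
f(y|x)\leq e^\epsilon\,\gamma(y)f_C(x),\qquad y\in C .
\label{eq:cell}
\end{equation}

\emph{Step 2: a fixed point for the prior and all the posteriors.} Put $e_{kC}(\nu,x)=\exp\{\ell_k(\nu,x)-l_k(x,y_C)\}$ and
\[
E_C(\nu,x)=\sum_{k\in J}p_k\frac{e_{kC}(\nu,x)}{\int e_{kC}(\nu,\cdot)\,d\nu}.
\]
Then $\int E_C(\nu,\cdot)\,d\nu=1-\epsilon-p$. By (\ref{eq:mixable}),
\begin{equation}
E_C\geq\sum_{k\in J}p_k\,e_{kC}.
\label{eq:Edom}
\end{equation}
Fix $a_0\in\Pm^\circ$, and let $\Pm_\epsilon$ be the set of probability measures $\nu\geq\epsilon a_0$. It is a convex, weakly compact subset of $\Pm^\circ$. On the countable product of copies of $\Pm_\epsilon$, define a map $(a,(\nu_C))\mapsto(a',(\nu'_C))$ by
\begin{equation}
b_C=\int f_C\,da,\qquad a'=\sum_Cb_C\nu_C,\qquad
\nu'_C=\epsilon a_0+p\,\frac{f_C\,a}{b_C}+E_C(\nu_C,\cdot)\,\nu_C .
\label{eq:map}
\end{equation}
The measures $a'$ and $\nu'_C$ belong to $\Pm_\epsilon$.

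This map is continuous in the product topology, which is metrizable. Indeed, each $b_C$ is positive and continuous in $a$, and $\sum_Cb_C=1$. By Scheff\'e's theorem $a\mapsto(b_C)$ is continuous into $\ell^1$, so $a'$ is continuous. By (A2) and compactness, $\nu\mapsto E_C(\nu,\cdot)$ is continuous into $C(\X)$, so each $\nu'_C$ is continuous. The Schauder--Tychonoff theorem states that a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point. Let $(a,(\nu_C))$ be one, and write $E_C(x)=E_C(\nu_C,x)$.

\emph{Step 3: a likelihood defined at every covariate value.} Since $a=\sum_Cb_C\nu_C$, the derivatives $\rho_C=b_C\,d\nu_C/da$ exist. By (\ref{eq:map}), for $a$-almost every $x$,
\begin{equation}
\sum_C\rho_C(x)=1,\qquad\{1-E_C(x)\}\,\rho_C(x)\geq p\,f_C(x)\quad\text{for all }C .
\label{eq:rho}
\end{equation}
Consider
\[
H(x)=\sum_C\frac{p\,f_C(x)}{\max\{1-E_C(x),0\}}\in(0,\infty].
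\]
This function is lower semicontinuous, and $H\leq1$ wherever (\ref{eq:rho}) holds. So $\{H>1\}$ is open and $a$-null. As $a$ has full support, this set is empty. In particular $E_C<1$ everywhere. On the null set where (\ref{eq:rho}) fails, redefine $\rho_C=pf_C/\{(1-E_C)H\}$. Then (\ref{eq:rho}) holds for every $x$.

Put $\hat f(y|x)=\rho_C(x)\gamma(y)$ for $y\in C$, and $\hat f=f$ on $N$. This is a probability density in $y$ for every $x$. For $y\in C$, the Bayes posterior is proportional to $\rho_C\,a$, so it equals $\nu_C$. By (\ref{eq:cell}), (\ref{eq:Edom}) and the choice of cells, the left side of (\ref{eq:oneround}) is at most
\[
e^\epsilon\{p\,f_C(x)/\rho_C(x)+E_C(x)\}.
\]
By (\ref{eq:rho}) this is at most $e^\epsilon$, which proves the claim.

\emph{Step 4: iteration.} Let $R_{kn}$ denote the left sides of (\ref{eq:genF}) and (\ref{eq:genI}), and put $W_n=\sum_kw_k\exp(R_{kn})$. Since $W_0<1$, we can choose $\epsilon_t\in(0,1)$ with $W_0\prod_te^{\epsilon_t}/(1-\epsilon_t)\leq1$. At time $t$ apply the claim with $\epsilon=\epsilon_t$ and
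\[
p_k=(1-\epsilon_t)\,w_k\exp(R_{k,t-1})/W_{t-1}.
\]
Then $W_t\leq W_{t-1}e^{\epsilon_t}/(1-\epsilon_t)$. Hence $W_n\leq1$ for all $n$, and each term of $W_n$ is at most one.
\end{proof}

\begin{remark}
Let $\X\subset[0,1]^d$ be compact. Take $K$ forward models satisfying (A1), any $K$ reconstruction methods and any $\varepsilon>0$. By Theorem \ref{thm:general} and example (i), there are priors and likelihoods with forward regret at most $\log\{K(d+1)\}+\varepsilon$. For each covariate, the total squared error of the posterior mean exceeds that of the best method for that covariate by at most half this amount.
\end{remark}

\subsection{The price of matching every subset of covariates}

Different models may be best for different sets of covariates. Let $\X\subset\mathbb R^d$ be finite, and take $K$ models with positive densities. Apply Theorem \ref{thm:general} to their forward parts and, by example (ii), to all their $2^d-1$ marginal posteriors. One coherent forecaster then has regret at most
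\[
\log K+d\log2+\varepsilon
\]
in the forward direction and for every subset of covariates. If each subset had its own forecaster, $\log K$ would suffice. The additional term cannot be avoided in general.

\begin{theorem}
\label{thm:subsets}
For each $d\geq2$ there are a finite set $\X\subset\mathbb R^d$ and two models, with positive forecasts that depend on the past, having the following property. For every coherent forecaster on $\X$ there are a data sequence, a subset $S$ of covariates and a model against which the regret in the logarithmic score for $x_S$ is at least $d\log2-\log(2d+2)$.
\end{theorem}

\begin{proof}
Let $\Y$ be a single point. We arrange a knock-out tournament among subsets, hiding the results by additive secret sharing (Ito, Saito and Nishizeki, 1987).

Let $s=\lfloor d/2\rfloor$ and $r=\lfloor\log_2\binom ds\rfloor$. Choose $2^r$ distinct subsets of size $s$, called \emph{players}. Label half of them $0$ and half $1$. A \emph{schedule} $\sigma$ is a set of disjoint pairs of players with opposite labels, and its pairs are \emph{matches}.

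A point of $\X$ consists of a schedule $\sigma$ and bits $\xi_{S,j}$, one for each player $S$ in $\sigma$ and each $j\in S$. We require the parity of $\sum_{j\in S}\xi_{S,j}$ to be the same for the two players of each match, and call it the \emph{result} of the match. The $j$th covariate is a real number encoding $\sigma$ and the bits $\xi_{S,j}$ with $S\ni j$. A player wins if the result equals its label.

Given $\sigma$ and all results, let the bits be uniform subject to their parities. No player contains another, and a proper subset of a player's bits is uniform whatever their parity. So for $S$ in $\sigma$, the law of $x_S$ depends only on $\sigma$ and on the result $c$ of the match of $S$. Call this law $p_{S,c}$.

Let $\sigma_1$ pair all players, and let $\sigma_{t+1}$ pair the winners of round $t$ by a fixed rule. At time $t$, model $c\in\{0,1\}$ forecasts the schedule $\sigma_t$, with every result equal to $c$ and uniform bits. Its marginal for $x_S$ is thus $p_{S,c}$. We generate $x_t$ with schedule $\sigma_t$ and uniform bits, the vector of results being uniform among those with equally many zeros and ones. In the last round, $t=r$, the single result is a fair coin. The winners can then always be paired. On other histories the models are defined arbitrarily.

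Define the regret of a player $S$ with label $c$ as the forecaster's regret for $x_S$ against model $c$. Consider a match of round $t$ between $S$, labelled $0$, and $S'$, labelled $1$. Let $q$ be the current forecast. Let $\varpi_c$ be its probability that the schedule is $\sigma_t$ and this match has result $c$. This event is determined by $x_S$, and also by $x_{S'}$. Hence
\[
\mathrm{KL}(p_{S,0}\,\|\,q_S)\geq\log(1/\varpi_0),\qquad
\mathrm{KL}(p_{S',1}\,\|\,q_{S'})\geq\log(1/\varpi_1),
\]
where $q_S$ and $q_{S'}$ are marginals of $q$. Given the past, each player wins with probability $1/2$, and these divergences are the expected increments of its regret given that it wins. Since $\varpi_0+\varpi_1\leq1$, their average is at least $\log2$.

The average regret of the surviving players therefore grows in expectation by at least $\log2$ per round. On some sequence the champion has regret at least $r\log2$. As $\binom ds\geq2^d/(d+1)$, this is strictly larger than $d\log2-\log(2d+2)$. Mixing each model with a small enough multiple of the uniform distribution makes it positive and preserves the bound.
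\end{proof}

\section{Summary and discussion}
\label{sec:summary}

The dominance of the forward perspective in inverse model selection comes from restricting the answer to the competing likelihoods. Once that restriction is dropped, one prior and one likelihood can match the best model in each direction, under arbitrary dependence and misspecification. Regret bounds $\log(1/w_k)$ are attainable whenever the weights sum to less than one. For two or more models they cannot be guaranteed when the sum exceeds one.

The results have limitations. The covariate prior is produced by the procedure; a preferred prior enters only through the inverse experts built from it. The update (\ref{eq:update}) needs marginal densities of a stationary law, and we have not analysed the cost of approximating them. Theorem \ref{thm:general} is an existence result, and it covers logarithmic scores for subsets only on finite covariate spaces.

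Finally, the exchangeable model of Theorem \ref{thm:prior} controls Bayes factors, in which all conditioning variables are given in advance. The forecaster of Theorem \ref{thm:main} controls one-step predictions but is not exchangeable. We do not know whether an exchangeable model can have one-step regrets of order $\log K$ in both directions on arbitrary spaces.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Balakrishnan, S., Haghtalab, N., Hsu, D., Lee, B. and Zhao, E. (2025). Panprediction: optimal predictions for any downstream task and loss. arXiv:2510.27638.

Barron, A. R. (1987). Are Bayes rules consistent in information? In \emph{Open Problems in Communication and Computation}. Springer.

Bhattacharya, S. (2013). A fully Bayesian approach to assessment of model adequacy in inverse problems. \emph{Statistical Methodology}, 12. arXiv:1203.2403.

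Blum, A. and Mansour, Y. (2007). From external to internal regret. \emph{Journal of Machine Learning Research}, 8, 1307--1324.

Chatterjee, D. and Bhattacharya, S. (2020a). A Bayesian multiple testing paradigm for model selection in inverse regression problems. arXiv:2007.07847.

Chatterjee, D. and Bhattacharya, S. (2020b). Convergence of pseudo-Bayes factors in forward and inverse regression problems. arXiv:2006.06020.

Chernov, A., Kalnishkan, Y., Zhdanov, F. and Vovk, V. (2010). Supermartingales in prediction with expert advice. \emph{Theoretical Computer Science}, 411, 2647--2669.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. In \emph{Algorithmic Learning Theory}. Springer.

Fong, E. and Holmes, C. C. (2020). On the marginal likelihood and cross-validation. \emph{Biometrika}, 107, 489--496.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. In \emph{Innovations in Theoretical Computer Science}.

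Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R. and Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. \emph{Journal of Machine Learning Research}, 1, 49--75.

Hoadley, B. (1970). A Bayesian look at inverse linear regression. \emph{Journal of the American Statistical Association}, 65, 356--369.

Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. In \emph{Proceedings of IEEE Globecom}.

Lasserre, J. A., Bishop, C. M. and Minka, T. P. (2006). Principled hybrids of generative and discriminative models. In \emph{IEEE Conference on Computer Vision and Pattern Recognition}.

Levin, L. A. (1976). Uniform tests of randomness. \emph{Soviet Mathematics Doklady}, 17, 337--340.

Liu, J., Luo, H. and Ratliff, L. J. (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

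Liu, J. S. (1996). Discussion of ``Statistical inference and Monte Carlo algorithms'' by G. Casella. \emph{Test}, 5.

McCallum, A., Pal, C., Druck, G. and Wang, X. (2006). Multi-conditional learning: generative/discriminative training for clustering and classification. In \emph{Proceedings of AAAI}.

Mur\'e, J. (2019). Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. \emph{ESAIM: Probability and Statistics}, 23. arXiv:1703.07233.

Rendsburg, L., Kristiadi, A., Hennig, P. and von Luxburg, U. (2022). Discovering inductive bias with Gibbs priors: a diagnostic tool for approximate Bayesian inference. arXiv:2203.03353.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. \emph{Electronic Journal of Statistics}, 3, 1039--1074.

ter Braak, C. J. F. and Juggins, S. (1993). Weighted averaging partial least squares regression (WA-PLS): an improved method for reconstructing environmental variables from species assemblages. \emph{Hydrobiologia}, 269/270, 485--502.

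Yang, Y. (2000). Mixing strategies for density estimation. \emph{Annals of Statistics}, 28, 75--87.

\endgroup
\end{document}
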